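# Disjoint Paths with Dual Arc Costs in Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cheapest pairs of node disjoint paths from a root to two given nodes of a planar graph when each path has its own nonnegative arc costs. If the two end nodes coincide or share a face, we give a linear program of linear size. For general end nodes and costs written in binary, we prove that no polynomial time algorithm exists unless FPT = W[1]. Without any complexity assumption, linear formulations need $N^{\Omega(\log N/\log\log N)}$ inequalities on some planar graphs with at most $N$ nodes. Under the assumption FPT ≠ W[1], the construction also rules out a polynomial time algorithm for a cheapest simple directed path in a prescribed homotopy class of the plane with two holes.

Keywords: Network Design, Disjoint Paths, Planar Graphs, Computational Complexity, Extended Formulations

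## 1 Introduction

A survivable connection consists of two node disjoint paths, and the two are often priced differently. Leitner, Raidl, and Pferschy [12] meet such a pair when pricing their directed connection formulation for the $b_{\max}$-Survivable Network Design Problem. They need a path from the root to a customer and a path back, under asymmetric dual prices. Reversing the second path gives two paths with two cost functions. They show that this subproblem is $\mathcal{NP}$-hard, name planar graphs and dual arc costs as special cases that have received attention, and ask for better pricing methods.

Fiber routes follow streets, so planarity is a natural property to exploit. By a theorem of Schrijver [17], any fixed number of disjoint paths in a planar digraph can be found in polynomial time, even if each path is confined to its own arc set. We ask whether this remains true when the arc sets are replaced by arc costs.

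For two paths with common end nodes the answer is yes (Theorem 3). Our main result is that a third terminal changes the answer. For paths from a root to two different nodes of an undirected planar graph, there is no polynomial time algorithm unless FPT = W[1] (Theorem 10), and there is no linear formulation of polynomial size (Theorem 11). The conditional lower bound also holds for one simple directed path and one cost function if the homotopy class is prescribed (Theorem 12).

Our reduction starts from the parameterized clique problem and does not establish $\mathcal{NP}$-hardness. Its costs have polynomial encoding length, but their values are not polynomially bounded.

Sections 2 and 3 define the problems and discuss earlier work. Section 4 treats a common end node. The reduction has an algebraic part, given in Section 5, and a geometric part, given in Section 6. The lower bounds follow in Section 7, and Section 8 lists open questions.

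## 2 Problem Definition

Let $G=(V,E)$ be a connected simple graph embedded in the plane, and let $A$ contain both orientations of each edge. We are given a root $r$, end nodes $k_1,k_2\in V\setminus\{r\}$, and costs $c^1,c^2\in\mathbb{Q}_{\ge0}^A$. A *disjoint pair* consists of paths $P_i$ from $r$ to $k_i$, $i=1,2$, without common edges. They may share only $r$ and, if $k_1=k_2$, their last node.

We consider two problems, with all numbers written in binary.

- The *Dual Cost Pair Problem* (DCP) asks for a disjoint pair minimizing $c^1(P_1)+c^2(P_2)$. The costs are *symmetric* if each $c^i$ agrees on opposite arcs. This is the undirected case.
- In the *Homotopic Path Problem* (HPP) we are given a plane digraph with nonnegative arc costs, two points off the drawing called *holes*, and a simple directed path $P_0$. We seek a cheapest simple directed path with the same ends that is homotopic to $P_0$ in the plane without the holes.

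Let $\mathcal{Q}$ be the convex hull of the incidence vectors $(\chi^{P_1},\chi^{P_2})$ of all disjoint pairs, and let $\mathcal{P}=\mathcal{Q}+(\mathbb{R}_{\ge0}^{A})^2$. A *formulation* of a polyhedron is a system of linear equations and inequalities, possibly with additional variables, whose solution set projects onto it. Its *size* is the number of inequalities.

## 3 Related Work

For $c^1=c^2$, DCP is a minimum cost flow problem, see Suurballe and Tarjan [18]. Li et al. [13] proved that disjoint paths with different costs are strongly $\mathcal{NP}$-hard to optimize in general graphs, and Gomes et al. [9] gave an exact method. In general digraphs even the existence of two disjoint paths with prescribed ends is $\mathcal{NP}$-complete [8]. These reductions are not planar. We know of no earlier lower bound for DCP on planar graphs.

Schrijver's algorithm [17] enumerates topological types of solutions and tests each for feasibility. Cygan et al. [5] showed that planar directed disjoint paths is fixed-parameter tractable. Bérczi and Kobayashi [1] used Schrijver's algorithm with individual arc sets to find disjoint paths each of which is shortest. Najar and Zabokritskiy [14] solve that problem for two pairs in linear time when weights are nonnegative and cycles have positive weight.

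With one common cost function, Colin de Verdière and Schrijver [4] minimize the total cost in planar digraphs that have all sources on one face and all sinks on another. For undirected graphs, Björklund and Husfeldt [2] gave a randomized algorithm for two pairs with unit costs. Zhao and Xiao [20] recently obtained polynomial time for every fixed number of pairs. Unless FPT = W[1], their theorem cannot be extended to individual costs, even for two pairs in a planar graph.

We use several known tools. Planar flows are described by face potentials as in [10, 17]; face heights with auxiliary node variables also occur in [14]. Monge functions are surveyed in [3], and sums of them can be minimized by a minimum cut [16]. Evidence against polynomial algorithms from problems with limited nondeterminism appears in [15]. Our last step for formulations follows [19, 7] and uses a bound of Kaibel and Weltge [11].

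## 4 A Compact Formulation for a Common End Node

Let $k_1=k_2=k$. After subdividing an edge if necessary, $r$ and $k$ are not adjacent. Fix any path $R$ from $r$ to $k$. Put $\omega_a=1$ on its arcs, $\omega_a=-1$ on their reversals, and $\omega_a=0$ elsewhere.

A *corner* $\alpha$ of a node is the angle between two consecutive edges, and $f(\alpha)$ is the face containing it. Put $\varepsilon_\alpha=1$ if $\alpha$ belongs to an inner node of $R$ and lies to the left of $R$, and $\varepsilon_\alpha=0$ otherwise. The model has free variables $\pi^1_f,\pi^2_f$ for the faces and $p_v,q_v$ for the nodes.

$$\min\ \sum_{a\in A}(c^1_ax^1_a+c^2_ax^2_a) \tag{1}$$

$$x^i_a\ge \omega_a+\pi^i_{\mathrm{left}(a)}-\pi^i_{\mathrm{right}(a)}\qquad \forall a\in A,\ i=1,2 \tag{2}$$

$$q_v\le \pi^2_{f(\alpha)}+\varepsilon_\alpha\le p_v\le \pi^1_{f(\alpha)}+\varepsilon_\alpha\le q_v+1\qquad \forall v\ne r,k,\ \forall\text{ corners }\alpha\text{ of }v \tag{3}$$

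$$x^i_a\ge0\qquad\forall a\in A,\ i=1,2 \tag{4}$$

Write $\varphi^i_a$ for the right-hand side of (2), and $h^i_\alpha=\pi^i_{f(\alpha)}+\varepsilon_\alpha$. We regard flows as antisymmetric functions on $A$. The integer circulations of a connected plane graph are exactly the differences of integer face potentials. Hence $\varphi^i$ ranges over all integer unit flows from $r$ to $k$ as $\pi^i$ ranges over the integer vectors.

If $a$ leaves $v\neq r,k$, then $\varphi^i_a$ is the difference of $h^i$ on the two corners of $v$ next to $a$. Thus $\varphi^i$ vanishes on all arcs at $v$ if and only if $h^i$ is constant around $v$.

**Lemma 1** *The incidence vector of every disjoint pair extends to a solution of (2)–(4).*

**Proof** Choose $\pi^1$ so that $\varphi^1$ is the flow along $P_1$. The path $P_1$ followed by the reversal of $P_2$ is a simple cycle. Obtain $\pi^2$ from $\pi^1$ by subtracting one on all faces on the left side of this cycle. Then $\varphi^2$ is the flow along $P_2$, and $h^1-h^2\in\{0,1\}$ at every corner.

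Let $v\ne r,k$. If $v\notin P_2$, then $h^2$ is constant around $v$, and we set $p_v=q_v=h^2$. Otherwise $v\notin P_1$, and we set $p_v=q_v+1=h^1$. Both choices satisfy (3). ∎

**Lemma 2** *For every integer solution of (2)–(4), there is a disjoint pair with $\chi^{P_i}\le x^i$, $i=1,2$.*

**Proof** The arcs with $\varphi^i_a\ge1$ contain a path $P_i$ from $r$ to $k$. If $v$ is an inner node of $P_1$, then $h^1$ takes two values around $v$. By (3), $p_v=q_v$. Hence $h^2$ is constant around $v$, and $v\notin P_2$. ∎

**Theorem 3** *If $k_1$ and $k_2$ coincide or lie on a common face, then $\mathcal{P}$ has a formulation of size $O(|E|)$, and DCP is solvable in polynomial time.*

**Proof** Let $k_1=k_2$. Each inequality has at most one coefficient $+1$ and at most one coefficient $-1$ on the variables $\pi,p,q$. Each $x^i_a$ occurs only once apart from its bound. The matrix is therefore totally unimodular, and the solution set is the convex hull of its integer points. By Lemmas 1 and 2, it projects onto $\mathcal{P}$.

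If $k_1\neq k_2$ share a face, join both to a new node $k$ inside that face and fix $x^1_{k_2,k}=x^2_{k_1,k}=0$. ∎

**Corollary 4** *Consider the model* (dCol) *of [12] on a graph that is planar after shrinking the infrastructure into the root. If all $b_{\max}(k)$ are zero, its linear relaxation has an equivalent formulation of size $O(|C||E|)$, where $C$ is the set of customers. For arbitrary bounds and integer edge lengths, pricing takes time polynomial in the input size and the largest bound.*

**Proof** The connection constraints of customer $k$ say that the arc vector dominates $y_k$ times a convex combination of connections. For a type-1 customer this is expressed by a flow of value $y_k$. For a type-2 customer with $b_{\max}(k)=0$, multiply the constants in (2) and (3) by $y_k$ and require $a_{u,v}\ge x^1_{u,v}+x^2_{v,u}$.

For general bounds, try every potential branch node $j$; as in [12], the root is not one. Theorem 3 gives a cheapest directed cycle through $r$ and $j$. Dynamic programming over lengths gives a cheapest admissible branch line from $j$ to $k$. The least sum is optimal, because every branch line can be shortened to start at its last node on the cycle. ∎

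## 5 Modeling Pairwise Functions by Queue Programs

Fix $n\ge1$, and let $D=\{-n,\dots,n\}$ and $M=2n+1$. A *pairwise function* on $D^d$ has the form

$$F(t)=\sum_{i<j}F_{ij}(t_i,t_j),$$

where the $F_{ij}$ are integer tables. We will reduce the minimization of such functions to DCP.

A function $g$ of two ordered arguments is *Monge* if

$$g(a,b)+g(a',b')\le g(a,b')+g(a',b)\qquad\forall a<a',\ b<b'.$$

Examples are functions of one argument and the function $-ab$. The property is preserved by nonnegative combinations, by nondecreasing substitutions, by exchanging the arguments, and by negating both arguments.

### 5.1 Queue Programs

For $a,b\in D$ let

$$\delta(a,b)=\min_{u\in D}\big((a-u)^2+(b-u)^2\big).$$

This is zero if $a=b$, and at least one otherwise.

A *word* is a sequence of literals $\pm x$ of distinct variables, each ranging over $D$. A *program* starts and ends with the empty word and consists of the following instructions.

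- *Push:* append a variable that has not been used before.
- *Pop:* delete the first entry.
- *Rotate:* replace $(\lambda_1,\dots,\lambda_\ell)$ by $(\lambda_2,\dots,\lambda_\ell,-\lambda_1)$.
- *Link:* for two consecutive entries $\lambda,\mu$, record a term $g(\lambda,\mu)$, where $g$ is an integer Monge function.
- *Bridge:* for three consecutive entries $\lambda,\mu,\kappa$ and an integer weight $W\ge0$, record the term

$$W\big(\delta(\lambda,\kappa)-2M\mu(\lambda+\kappa)\big). \tag{5}$$

Links and bridges leave the word unchanged. The *energy* $\Phi$ is the sum of all recorded terms, as a function of all variables. The *length* of a program is its number of instructions, and its *width* is the largest length of its words. Its *norm* is the sum of the maximum absolute values of its terms.

On a word of length $\ell$, performing $2\ell$ rotations changes nothing. We write *rotate back* for $2\ell-1$ rotations.

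The first part of (5) ties $\lambda$ to $\kappa$ across the entry $\mu$. The second part is an unwanted interaction with $\mu$ that comes with the planar realization in Section 6. We use the sign change in a rotation to cancel these interactions exactly.

### 5.2 Adding a Coordinate

Suppose each variable $x$ has an index $i(x)\in\{1,\dots,d\}$ and a sign $s(x)$, and every index occurs. For $t\in D^d$, let $\xi(t)$ be the assignment $x=s(x)t_{i(x)}$. The program *represents* $D^d$ if the following hold.

(a) The energy is zero at every $\xi(t)$ and at least one at every other assignment.

(b) For all $i\ne j$ and $\sigma\in\{-1,1\}$, some word has two consecutive entries with indices $i$ and $j$ whose product under $\xi(t)$ is $\sigma t_it_j$ for all $t$.

**Lemma 5** *From a program $\Pi$ of length $m$, width $w$, and norm $B$ that represents $D^d$, one can construct a program $\Pi'$ that represents $D^{d+1}$. It has length $O(wm)$, width at most $w+2$, and norm $O(n^3m(B+1))$.*

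**Proof** Put $W=B+1$ and $g_0(a,b)=-2MWab$. The program $\Pi'$ pushes a variable $y$, simulates $\Pi$, and finally pops $y$. Whenever $\Pi$ has a word $(\lambda_1,\dots,\lambda_\ell)$, the word of $\Pi'$ is $(y,x_1,\dots,x_\ell)$. Here $x_p$ is an unnegated variable, called a *copy*, that stands for the literal $\lambda_p$. The instructions of $\Pi$ are simulated as follows.

- *Push.* Push a new copy $x$ and rotate, obtaining $(x_1,\dots,x_\ell,x,-y)$. Link the last two entries by $g_0$ and rotate back. The recorded term is $2MWyx$.

- *Pop.* Link $y,x_1$ by $g_0$. Then rotate, pop, and rotate back. The recorded term is $-2MWyx_1$.

- *Rotate.* Push a new copy $x$ and rotate twice, obtaining $(x_2,\dots,x_\ell,x,-y,-x_1)$. Put a bridge of weight $W$ on the last three entries. Then rotate back, pop, and rotate back, which leaves $(y,x_2,\dots,x_\ell,x)$. The recorded term is
$$W\delta(x,-x_1)+2MWyx-2MWyx_1 .$$

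- *Link or bridge.* Apply the same instruction to the corresponding copies.

The bounds on length, width, and norm follow directly.

Every copy $x$ is created once and deleted once. It contributes $2MWyx$ on the first occasion and $-2MWyx$ on the second. For every assignment, the energy of $\Pi'$ is therefore

$$\Phi'=W\sum_{\text{rotations of }\Pi}\delta(x,-x_1)\ +\ \tilde\Phi, \tag{6}$$

where $\tilde\Phi$ is the sum of the terms of $\Pi$ evaluated on the copies. In particular, $\Phi'$ does not depend on $y$.

If some $\delta$ in the sum is positive, then $\Phi'\ge W-B=1$. Suppose that all of them vanish, and give each variable of $\Pi$ the value of the copy created at its push. By induction along the program, every copy equals the literal for which it stands. Hence $\Phi'$ equals the energy of $\Pi$. Conversely, every assignment of $\Pi$ determines such values of the copies uniquely. Let the copies inherit indices and signs from their literals, and put $y=t_{d+1}$. This proves (a).

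For $i,j\le d$, property (b) is inherited from $\Pi$. For the pair $i,d+1$, take any copy $x$ of index $i$. It is next to $-y$ during the simulation step that creates it. It is next to $y$ at the start of the step that deletes it. Both signs of the product therefore occur. ∎

**Lemma 6** *For $d\ge2$ and $n\geq1$, there are an instruction sequence of length $d^{O(d)}$ and assignments $\xi(t)$, $t\in D^d$, with the following property. For every pairwise function $F$, the link functions and bridge weights can be chosen so that*

$$\Phi(\xi(t))=F(t)\quad\forall t\in D^d,\qquad \min\Phi=\min F.$$

*The construction takes time $d^{O(d)}$ times a polynomial in the encoding length of $F$.*

**Proof** One push followed by one pop represents $D^1$. Applying Lemma 5 repeatedly gives a program that represents $D^d$, has width at most $2d-1$, and has length $d^{O(d)}$. Its numbers have $O(d^2\log d+d\log n)$ bits.

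For each $i<j$, insert one link at a place given by (b) for $\sigma=1$ and one at a place for $\sigma=-1$. Put $K=4\max|F_{ij}|$. The function $F_{ij}(t_i,t_j)-Kt_it_j$ is Monge, and it remains so after exchanging or jointly negating its arguments. It can therefore be recorded at the first place. At the second place record $-K\lambda\mu$, which equals $Kt_it_j$ under $\xi(t)$. The two links sum to $F_{ij}(t_i,t_j)$.

Let $B$ be the total norm of the inserted links, so that $|F|\le B$. Multiply all earlier terms by $2B+1$. The energy at $\xi(t)$ is now $F(t)$, and by (a) it exceeds $B$ at every other assignment. ∎

## 6 Transforming Programs into Planar Instances

### 6.1 Folded Arrays

Let $H=Mn+n$ and $Z=\{-H,\dots,H\}$. Each *label* $z\in Z$ has a unique representation

$$z=M\operatorname{val}(z)+\operatorname{rem}(z),\qquad \operatorname{val}(z),\operatorname{rem}(z)\in D .$$

We call these its *value* and its *remainder*. The function $\operatorname{val}$ is odd and nondecreasing.

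A *folded array* has cells $(j,q)$ in rows $j$ and columns $q$, where $-m\le j,q\le m$. It also has a set $U$ of cells below the top row, and integer Monge functions $g_{j,q}$ on $Z^2$. A labeling $(z_{j,q})$ is *feasible* if

$$z_{-j,m}=-z_{j,m}\qquad\forall j=1,\dots,m, \tag{7}$$

$$\operatorname{val}(z_{j,q})\le\operatorname{val}(z_{j+1,q})\qquad\forall (j,q)\in U. \tag{8}$$

Its cost is $\sum_j\sum_{q<m}g_{j,q}(z_{j,q},z_{j,q+1})$.

**Lemma 7** *A program of length $L\geq2$ can be transformed in polynomial time into a folded array with $m=2L-1$ and the following properties.*

1. *The minimum cost of a feasible labeling is $\min\Phi$.*
2. *Every assignment $\xi$ has a feasible labeling of cost $\Phi(\xi)$. Neither this labeling nor $U$ depends on the link functions or bridge weights.*
3. *For even $j$, all $g_{j,q}$ vanish, and $(j-1,q)\in U$ if and only if $(j,q)\in U$.*

**Proof** Insert an idle step between consecutive instructions. There are now $m$ steps, and the instructions have odd numbers. Step $j$ is placed in row $j$.

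Assign an interval $I_j$ of columns to the word after step $j$. A push adds the first unused positive column, a pop removes the leftmost column, and a rotation does both. All these intervals lie in $\{1,\dots,m-1\}$.

A *tie* between neighboring cells asks for equal values. We introduce two kinds.

- For $1\le j<m$ and $q\in I_j$, tie $(j,q)$ to $(j+1,q)$.
- Let step $j$ be a rotation that removes column $p$ and adds column $p'$. Tie consecutive cells along the two axis-parallel routes
$$(j,p)\to(j,-j)\to(-j,-j)\to(-j,m),\qquad (j,m)\to(j,p').$$

Routes of different rotations are nested and disjoint. They meet cells with ties of the first kind only at $(j,p)$ and $(j,p')$. Together with (7), the ties of a rotation force these two cells to have opposite values.

Suppose a labeling satisfies (7) and all ties. Give each variable the value of the cell where it is pushed. By induction on $j$, the columns $I_j$ of row $j$ then carry the values of the word after step $j$.

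For a link in step $j$, charge $g(\operatorname{val}(z),\operatorname{val}(z'))$ on its two cells in row $j$. For bridges define

$$\begin{aligned}\beta(z,z')&=(\operatorname{val}(z)-\operatorname{rem}(z'))^2-2M\operatorname{val}(z)\operatorname{val}(z')\\&=\operatorname{val}(z)^2+\operatorname{rem}(z')^2-2\operatorname{val}(z)\,z'.\end{aligned}$$

The second line shows that $\beta$ is Monge. On the three labels $z,z',z''$ of a bridge, charge $W\beta(z,z')+W\beta(z'',z')$. Minimizing over $\operatorname{rem}(z')$ gives exactly (5). Thus a labeling that satisfies (7) and all ties is charged at least the energy of its assignment.

Conversely, an assignment determines the values of all tied cells. In the middle cell of each bridge, take as remainder the least minimizer $u$ in the definition of $\delta$. Set all other remainders and all remaining labels to zero. This labeling satisfies (7) and all ties, and its charges equal the energy.

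It remains to enforce the ties. Let $B$ be the sum of the maximum absolute values of the charges, and put $\Lambda=2B+1$. For a horizontal tie add the Monge penalty $\Lambda(\operatorname{val}(z)-\operatorname{val}(z'))^2$. For a vertical tie, put its lower cell $(j,q)$ into $U$ and add the penalty

$$\Lambda\big(\operatorname{val}(z_{j+1,q})-\operatorname{val}(z_{j,q})\big).$$

Its two summands each depend on one label, so they can be included in horizontal functions. All penalties are nonnegative on feasible labelings. A feasible labeling that violates a tie costs more than $B$ and is not optimal. This proves 1 and 2.

A cell in an even row has no charge and no horizontal tie. It is tied upwards exactly when it is tied downwards, and then its two penalty summands cancel. This proves 3. ∎

### 6.2 Drawing the Rows

We draw each row as a horizontal strip in which cells alternate with *switches*. All rows use the same abscissae. Put $S=4H$. Edges receive *base costs*, which may be negative and are zero unless stated otherwise.

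A cell has width four and consists of one *lane* for each $z\in Z$. In row $j$, lane $z$ runs horizontally at height $2Sj+z$, except for the following detours. Let

$$e(z)=\operatorname{val}(z)+\frac{z}{8H}.$$

For $(j,q)\in U$, use the left half of the cells $(j,q)$ and $(j+1,q)$ if $j$ is even, and the right half if $j$ is odd. Within that half:

- lane $z$ of $(j,q)$ rises linearly to height $(2j+1)S+e(z)$ at the midpoint and returns linearly;
- lane $z$ of $(j+1,q)$ descends linearly to height $(2j+1)S+e(z)+\frac12$ at the midpoint and returns linearly.

The switch between $(j,q)$ and $(j,q+1)$ realizes $g=g_{j,q}$. It has width $4H+2$ and central abscissa $x_0$. Its nodes $[a,b]$, $a,b\in Z$, form a square grid standing on a corner, with $[a,b]$ at the point

$$(x_0+b-a,\ 2Sj+a+b+H).$$

Its edges, each described from left to right, are:

- from the end of lane $a$ of the left cell to $[a,-H]$, with base cost $g(a,-H)$;
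- from $[a,b]$ to $[a,b+1]$, with base cost $g(a,b+1)-g(a,b)$;
- from $[a,b]$ to $[a-1,b]$;
- from $[-H,b]$ to the start of lane $b$ of the right cell.

Finally, place a node $\ell_j$ at height $2Sj$, one unit to the left of the first cell, and join it to the left ends of that cell's lanes. The *width* of an edge is its horizontal extent, and $X$ denotes the width of a whole row. A *traversal* is a path between $\ell_j$ and the right end of row $j$ that stays in this row and is monotone in the abscissa. It selects one lane in every cell.

**Lemma 8** *The drawing has the following properties.*

1. *No row crosses itself. Different rows meet only in cells $(j,q)$ and $(j+1,q)$ with $(j,q)\in U$. There, the lower lane $z$ and the upper lane $z'$ are disjoint if and only if $\operatorname{val}(z)\le\operatorname{val}(z')$.*
2. *A traversal of row $j$ with lanes $z_{j,q}$ has base cost at least $\sum_q g_{j,q}(z_{j,q},z_{j,q+1})$. For every choice of lanes, equality holds for a traversal that depends only on these lanes.*

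**Proof** Since $e$ is strictly increasing, the lanes of a cell keep their order. A switch is a plane grid entered and left horizontally on its two lower sides. Its heights lie between $2Sj-H$ and $2Sj+3H$. By the choice of $S$, only two detours that face each other can meet.

Such detours meet exactly when $e(z)\ge e(z')+\frac12$. If $\operatorname{val}(z)\le\operatorname{val}(z')$, then $e(z)-e(z')\le\frac14$. Otherwise $e(z)-e(z')\ge1$, and they cross twice. This proves 1.

Consider a monotone path through a switch from lane $a$ to lane $b$. It pays $g(a,-H)$ on entry. For each $b'<b$, it uses one edge from $[a',b']$ to $[a',b'+1]$ with $a'\le a$. By the Monge property, this edge costs at least $g(a,b'+1)-g(a,b')$. The total is therefore at least $g(a,b)$, with equality for the path through $[a,b]$. ∎

### 6.3 Joining the Rows to a Double Spiral

Take an array from Lemma 7, so that $m$ is odd. We add the following edges.

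- For $1\le j\le m$ and $z\in Z$, join the right ends of lane $z$ of $(j,m)$ and lane $-z$ of $(-j,m)$ by a semicircle to the right of the rows.
- Join the right ends of the lanes of $(0,m)$ to a new node $k_2$ inside these semicircles.
- For $2\le j\le m$, join $\ell_j$ and $\ell_{2-j}$ by a semicircle to the left of the rows. Put $k_1=\ell_1$.
- Join a new node $r$ to $\ell_{-m}$ and $\ell_{-m+1}$.

The semicircles on each side are concentric, so no new crossings arise. The odd rows and their connections form a graph $G_1$, and the even rows and theirs form a graph $G_2$. They lead from $r$ to $k_1$ and $k_2$ through the rows

$$-m,\ m,\ -m+2,\ m-2,\ \dots,\ -1,\ 1\qquad\text{and}\qquad -m+1,\ m-1,\ \dots,\ -2,\ 2,\ 0,$$

respectively. Turning all bends and crossing points of lanes into nodes gives a simple plane graph $G$ with $O(m^2H^2)$ nodes. Each of these new nodes has degree two in any $G_i$ that contains it.

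**Theorem 9** *For $d\ge2$ and $n\ge1$, there is a plane graph with at most $d^{O(d)}n^4$ nodes, terminals $r,k_1,k_2$, and disjoint pairs $P(t)$, $t\in D^d$, with the following property. For every pairwise function $F$, there are symmetric nonnegative integer costs $c^1,c^2$ and an integer $\gamma$ such that*

- *$P(t)$ costs $\gamma+F(t)$ for every $t$;*
- *the optimum of DCP is $\gamma+\min F$;*
- *$c^2$ takes only the value zero and one value larger than the optimum.*

*The graph, the costs, and $\gamma$ are computable in time $d^{O(d)}$ times a polynomial in the encoding length of $F$.*

**Proof** Apply Lemmas 6 and 7, and construct $G$ as above. It does not depend on $F$. Let $B$ be the sum of the absolute values of all base costs, and put

$$\Omega=2B+1,\qquad\gamma=\Omega(m+1)X.$$

For the moment regard each lane as one edge, so that all row edges have positive integer widths. On a row edge of $G_1$, let $c^1$ be its base cost plus $\Omega$ times its width. Put the cost of a subdivided lane on one of its pieces. The other edges of $G_1$ have $c^1=0$, and all edges of $G_2$ have $c^2=0$. On edges outside $G_i$, set $c^i=\gamma+B+1$.

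Given a feasible labeling, take the traversals that attain equality in Lemma 8. By (7), they join to paths from $r$ to $k_1$ and $k_2$. By (8), these paths form a disjoint pair. There are $m+1$ odd rows, and even rows have no base costs. The pair therefore costs $\gamma$ plus the cost of the labeling, which is at most $\gamma+B$ in total. Let $P(t)$ be the pair obtained from the labeling of $\xi(t)$. It does not depend on $F$ and costs $\gamma+F(t)$.

Now let $(P_1,P_2)$ be optimal. Its cost is at most $\gamma+B$, so $P_i$ lies in $G_i$. The path $P_1$ must pass through every odd row from one end to the other. If the total width of its row edges exceeded $(m+1)X$, it would cost at least $\gamma+\Omega-B>\gamma+B$. Hence it uses exactly one traversal of each odd row. Its lanes label these rows and satisfy (7).

The lanes of any cell in an even row form a cut between $r$ and $k_2$ in $G_2$. Thus $P_2$ contains a whole lane of this cell, and we take one such lane as its label. If $P_2$ contains lane $z$ of $(j,m)$ with $j\neq0$, it also contains the adjoining semicircle and lane $-z$ of $(-j,m)$. We can therefore choose these labels to satisfy (7).

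Since the paths are disjoint, Lemma 8 gives (8), and the labeling is feasible. By Lemma 8 again, the pair costs at least $\gamma$ plus the cost of this labeling. By Lemmas 6 and 7, this is at least $\gamma+\min F$. ∎

## 7 Lower Bounds

### 7.1 Computational Complexity

We use the following encoding twice. Given a large integer $\nu$, split $\{1,\dots,\nu\}$ into $d=\lceil\sqrt{\nu/\log\nu}\,\rceil$ blocks of size at most $\lceil\nu/d\rceil$, and put $n=2^{\lceil\nu/d\rceil}$. For each block, fix a map from $D$ onto its subsets. Then each $t\in D^d$ encodes a set $T(t)\subseteq\{1,\dots,\nu\}$, and every set is encoded. Any integer quadratic polynomial in the incidence vector of $T(t)$ is a pairwise function of $t$. The graph of Theorem 9 has $2^{O(\sqrt{\nu\log\nu})}$ nodes for these parameters.

**Theorem 10** *Suppose that DCP on planar graphs, with costs written in binary, is solvable in polynomial time. Then FPT = W[1], and a maximum cut of any unweighted graph with $\nu$ nodes can be computed in time $2^{O(\sqrt{\nu\log\nu})}$. This holds even if the costs are symmetric and $c^2$ only confines the second path to a given subgraph.*

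**Proof** Deciding whether a graph $\Gamma$ has a clique of size $d$ is W[1]-complete with parameter $d$ [6]. Let $n$ be its number of nodes and identify these nodes with a subset of $D$. Put $F_{ij}(a,b)=0$ if $a$ and $b$ are adjacent in $\Gamma$, and $F_{ij}(a,b)=1$ otherwise. A clique of size $d$ exists if and only if $\min F=0$. By Theorem 9, the assumed algorithm decides this in time $d^{O(d)}n^{O(1)}$.

The negative of the size of a cut is a quadratic polynomial in the incidence vector of one side. The encoding above and Theorem 9 give its minimum in the stated time. A minimizer is found by fixing the $\nu$ bits one at a time. ∎

The root of our instances has degree two. Deleting it gives the same lower bound for two completely node disjoint paths with four distinct terminals.

### 7.2 Size of Formulations

We use the following result of Kaibel and Weltge [11]. Consider a matrix whose rows and columns are indexed by the subsets $Y,T$ of a $\nu$-element set. Suppose that its entry is positive when $Y\cap T=\emptyset$ and zero when $|Y\cap T|=1$. Then at least $(3/2)^\nu$ rectangles contained in its support are needed to cover the support.

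**Theorem 11** *For every sufficiently large $N$, there is a planar graph with at most $N$ nodes and terminals $r,k_1,k_2$ for which every formulation of $\mathcal{P}$ or of $\mathcal{Q}$ has size $N^{\Omega(\log N/\log\log N)}$.*

**Proof** Choose $\nu=\Theta(\log^2N/\log\log N)$ with a constant small enough that the graph of the above encoding has at most $N$ nodes. For $Y\subseteq\{1,\dots,\nu\}$, the function

$$F_Y(t)=\big(|Y\cap T(t)|-1\big)^2$$

is pairwise and nonnegative. Theorem 9 gives an inequality $c^1_Yx^1+c^2_Yx^2\ge\gamma_Y$ that is valid for $\mathcal{P}$ and $\mathcal{Q}$. Its slack at $P(t)$ is $F_Y(t)$. Neither the graph nor the pairs $P(t)$ depend on $Y$.

Consider a formulation of size $s$. For each set $T$, fix some $t$ encoding it and a solution that projects to the incidence vector of $P(t)$. By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of the $s$ slacks of the formulation and the constant one. The matrix with entries $(|Y\cap T|-1)^2$ is thus a sum of $s+1$ nonnegative matrices of rank at most one. Their supports are rectangles, so $s+1\ge(3/2)^\nu$. ∎

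### 7.3 One Path in a Prescribed Homotopy Class

A natural way to add costs to Schrijver's method is to optimize within each topological type. The next result shows that this is already hard for one path and one cost function.

**Theorem 12** *If HPP, with costs written in binary, is solvable in polynomial time, then both conclusions of Theorem 10 hold.*

**Proof** It suffices to compute the optimum of an array from Lemma 7. By property 3, we may delete row $0$ and impose its comparisons directly between rows $-1$ and $1$. Renumber the rows $1,\dots,2m$ from the bottom. Draw them as in Section 6.2, and turn bends and crossings into nodes.

Direct odd rows to the right and even rows to the left. For each odd $j$, add the following arcs:

- semicircles on the right from lane $z$ of row $j$ to lane $-z$ of row $2m+1-j$;
- if $j\le2m-3$, a semicircle on the left from $\ell_{2m+1-j}$ to $\ell_{j+2}$.

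The semicircles on each side are concentric. Take the two centers as holes.

Call a walk from $\ell_1$ to $\ell_2$ *regular* if it consists of traversals of the rows $1,2m,3,2m-2,\dots,2m-1,2$, joined by semicircles. Its lanes satisfy the fold constraints (7). By Lemma 8, it is simple exactly when they also satisfy the comparisons (8). The least base cost of a simple regular path is therefore the optimum of the array. Let $P_0$ be a regular path with all labels zero.

Draw a horizontal ray outwards from each hole. The rays cross only semicircles. The homotopy class of a path from $\ell_1$ to $\ell_2$ is given by its sequence of signed ray crossings, reduced in the free group on two generators. All regular paths have the same sequence. It has length $2m-1$ and alternates between the rays, starting on the right, so it is reduced.

The sequence of any homotopic path $P$ contains this one as a subsequence. Cutting $P$ at the corresponding semicircles gives $2m$ passes between the two ends of the rows, in alternating directions. Each pass has total width at least $X$ on row arcs. Let $\eta>0$ be the least width of a row arc after subdivision. If some pass uses a row arc against the direction of the pass, the total width is at least $2mX+\eta$. Otherwise each pass stays in one row, because rows of equal direction are disjoint. In that case $P$ is regular.

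Let $B$ be the sum of the absolute base costs and put $\Omega=(2B+1)/\eta$. Give each row arc its base cost plus $\Omega$ times its width, and give semicircles cost zero. These costs are nonnegative rationals of polynomial encoding length. A simple regular path costs at most $2mX\Omega+B$, while every other simple path homotopic to $P_0$ costs more. Hence the optimum of HPP is $2mX\Omega$ plus the optimum of the array. ∎

## 8 Conclusions and Future Work

Planarity makes a pair of disjoint paths with separate costs easy to optimize when the paths have common end nodes. This covers the redundant part of the connections priced in [12]. With two different end nodes, compact formulations do not exist in general, and polynomial time algorithms do not exist unless FPT = W[1]. Under that assumption, Schrijver's theorem on individual arc sets has no counterpart for individual arc costs.

Three questions remain. Our instances grow like $d^{O(d)}$, so we do not know whether planar DCP is $\mathcal{NP}$-hard or solvable in quasi-polynomial time. The weights grow with every application of Lemma 5, which leaves room for a pseudo-polynomial algorithm or an approximation scheme. Finally, the formulation of Corollary 4 could be compared computationally with column generation on planar street networks.
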